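# To Sustain Human-in-the-loop Learning on Heterogeneous Paths Can Require Exponentially Small Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** A navigation platform learns about a path only by persuading someone to take it. For a repeated routing game with one deterministic path and $N$ identical Markovian paths, Li and Duan keep a small flow $\epsilon$ on every stochastic path and report a price of anarchy (PoA) of $1+\frac1{4N+3}$ as $\epsilon\to0$. We determine how far this approach extends when the paths have different parameters. Users are non-atomic and non-myopic, remember their travel times, and see past flows. Every used path must carry flow at least $\epsilon$, both in the mechanism and in the optimum.

For each fixed $N\ge2$, we prove that the best PoA of an interim individually rational informational mechanism is $\Theta(1/\epsilon)$, where both bounds allow an incentive slack of one unit of congestion per slot. We then fix any target ratio above $4/3$ and any slack in $(0,1]$, and consider instances with effective horizon $T$ whose costs and inverse probabilities are at most $T^3$. The flow threshold below which the target is always attainable is $\exp(-\Theta(T\log^2T))$. Without the deterministic path, the PoA is infinite on two paths, even if flows are hidden and arbitrarily small. The common cause is that only users who have not seen the main path in good condition can be sent exploring, and such users run out.

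## I. Introduction

Navigation platforms obtain their traffic information from the drivers they advise. Road conditions change, so a platform has to keep some drivers on paths that currently look unattractive. Without payments, it can do this only by controlling what drivers know.

The standard method is to hide rare exploratory recommendations among useful ones [2]–[4]. When the unknown state is fixed and each agent acts once, the platform's advantage accumulates, and its exploration probability can grow geometrically [5]. Recommendation mechanisms for changing paths and myopic users appear in [6], [7], and long-run participation constraints are studied in [8].

Persuasion is harder when users have evidence of their own. Bahar, Smorodinsky and Tennenholtz [9] let each agent see its predecessor's reward, and restore exploration with a small budget. Meigs, Parise, Ozdaglar and Acemoglu [10] design recommendations for forward-looking atomic drivers on one safe road and one Markovian road.

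The closest work is that of Li and Duan [1] on human-in-the-loop learning (HILL) with returning non-atomic users. They observe that a user who has just found a path in good condition may be impossible to move. Their user-differential probabilistic recommendation (UPR) mechanism therefore recruits a flow $\epsilon$ of explorers among users who were elsewhere. Their analysis assumes identical stochastic paths and lets $\epsilon\to0$. Their experiments use four different Markov chains, an origin with no fully deterministic route, and $\epsilon$ equal to one car. This gap raises two questions.

- *How small must the exploration flow be?* A population of $P$ drivers cannot produce a positive flow below $1/P$, so the answer indicates how large a population the limit $\epsilon\to0$ presupposes.
- *Can the platform always keep some users uninformed?* Each trip teaches a user something. It is unclear whether the users on whom UPR relies can be replenished.

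To our knowledge, the cited work answers neither question. Our contributions are as follows.

- *A tight PoA for a given exploration flow.* Keep the network and standing assumptions of [1], but let the paths differ. For fixed $N\ge2$ and unit incentive slack, the best PoA is $\Theta(1/\epsilon)$ (Theorem 2). The worst case therefore deteriorates as $\epsilon$ shrinks. Up to a constant factor, no mechanism has a better guarantee than moving all users together.
- *A tight threshold for recovering a constant ratio.* On instances with parameters bounded by $T^3$, and with any fixed slack in $(0,1]$, the threshold for any fixed ratio above $4/3$ is $\epsilon=\exp(-\Theta(T\log^2T))$ (Theorem 3). It remains exponentially small in $T$ if the platform hides the flows (Proposition 1).
- *The role of the deterministic path.* Without it, no informational mechanism has finite PoA (Theorem 1). If every origin-destination pair has a deterministic route that is used in some equilibrium, then vanishing flows approach $4/3$ on any network, with arbitrarily small incentive slack (Proposition 3).

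Our proofs do not use the constant stated in [1], which concerns identical paths.

Section II gives the model. Section III formulates the incentive constraints and our hard instance. Section IV contains the lower bounds, and Section V the matching mechanisms. Section VI treats hybrid networks, and Section VII concludes. Proofs are in the appendix.

## II. System Model

### A. Repeated Routing Game Model

The same unit mass of users travels in every slot $t=0,1,\dots$ over parallel paths $0,\dots,N$. If flow $f_i(t)$ takes path $i$, its travel time is
$$\ell_i(t)=c_i(t)+f_i(t).$$
Path 0 has a constant internal cost $c_0$. Path $i\ge1$ has a state $s_i(t)\in\{L,H\}$, with corresponding internal costs $0\le c_L^i\le c_H^i$. The states follow independent Markov chains with switching probabilities $q^i_{LH},q^i_{HL}\in(0,\frac12)$ and initial beliefs $x_i(0)=\Pr(s_i(0)=H)\in(0,1)$. In [1], the costs and switching probabilities do not depend on $i$.

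Write
$$a_i=\mathbb E[c_i(t)\mid s_i(t-1)=L],\qquad b_i=\mathbb E[c_i(t)\mid s_i(t-1)=H].$$
An instance is *regular* if it satisfies the standing assumptions of [1]:
$$a_i<c_0<b_i\quad\text{and}\quad \mathbb E[c_i(0)]<c_0+1\qquad\text{for all }i\ge1.$$
For $B\ge2$, it is *$B$-bounded* if all internal costs are at most $B$ and each of $q^i_{LH},q^i_{HL},x_i(0),1-x_i(0)$ is at least $1/B$.

Users and the platform share a discount factor $\rho$. We call $T=1/(1-\rho)$ the *effective horizon*. Users are non-atomic: one user's deviation changes no present or future flow.

### B. Informational Mechanisms and Differential HILL

At the end of slot $t$, the platform observes $s_i(t)$ exactly when $f_i(t)>0$.

**Definition 1 (Informational mechanism).** The platform draws a random seed $\omega$ and gives each user a hidden ticket $\xi$, uniform on $[0,1]$. The recommendation $\pi(t)$ is a measurable function of $\xi$, $\omega$ and the observations made before slot $t$. The flow $f_i(t)$ is the measure of tickets with $\pi(t)=i$. The mechanism is *$\epsilon$-granular* if every $f_i(t)$ lies in $\{0\}\cup[\epsilon,1]$.

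The ticket, seed and chains are independent, and probabilities are taken over all three. Any messaging scheme, together with the users' strategies, induces such a mechanism: let $\pi(t)$ be the path actually taken, and let $\xi$ encode the private randomness. Setting $\epsilon=0$ removes the granularity constraint.

Slot 0 is a free warm-up. Its cost is not counted, and users accept any assignment in it. The platform may therefore begin by observing every path.

Let $\mathcal F_t$ be generated by $\xi$, $\omega$ and all states before slot $t$. A user's information $\mathcal I_t\subseteq\mathcal F_t$ consists of its recommendations through slot $t$, its own earlier travel times, and all earlier flows. We say that *flows are hidden* when the last item is omitted. Flows are visible unless stated otherwise.

## III. Problem Formulations and Analysis for Persuasion and Social Optimum

### A. Formulation of Incentives and PoA

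We formalize the interim individual rationality (IIR) of [1] with a modest outside option, namely staying on one path forever.

**Definition 2 (IIR and obedience).** A mechanism is *$\delta$-IIR* if, for every $t\ge1$ and every path $i$, almost surely
$$\mathbb E\Big[\sum_{\tau\ge t}\rho^{\tau-t}\big(\ell_{\pi(\tau)}(\tau)-\ell_i(\tau)\big)\,\Big|\,\mathcal I_t\Big]\le\delta T.\tag{1}$$
It is *$\delta$-obedient* if (1) also holds with the fixed path replaced by any adaptive deviation.

Thus $\delta$ is a slack per slot, and $\delta=1$ is the largest possible congestion cost. Every equilibrium of non-myopic users is 0-IIR, even under a scheme that punishes a deviator by withholding information. So is every mechanism whose recommendations are optimal slot by slot. Hiding flows only weakens (1). Our lower bounds assume just 1-IIR, so they cover all these cases.

The social cost is
$$C=\sum_{t\ge1}\rho^{t-1}\,\mathbb E\Big[\sum_i f_i(t)\ell_i(t)\Big]=\sum_{t\ge1}\rho^{t-1}\,\mathbb E[\ell_{\pi(t)}(t)].$$
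Let $C^*_\epsilon$ be its infimum over all $\epsilon$-granular mechanisms, with no incentive constraint. Define
$$\mathrm{PoA}_N(\epsilon,\delta)=\sup_{\text{regular instances}}\ \ \inf_{\epsilon\text{-granular, }\delta\text{-IIR}}\ \frac{C}{C^*_\epsilon}.$$
As in [1], the supremum includes $\rho$. Both sides face the same granularity constraint, so the ratio measures only the cost of incentives.

### B. A Hard Instance and Its Social Optimum

**Definition 3 (Main-and-backup instance).** Take integers $R\ge10$ and $T\ge R^3$. Put $\rho=1-1/T$, $G=R^2T$ and $c_0=G/2$. The stochastic paths are as follows.

| Path | $c_L$ | $c_H$ | $q_{LH}=x(0)$ | $q_{HL}$ |
|---|---|---|---|---|
| 1 (main) | $0$ | $G$ | $1/G$ | $1/R$ |
| 2 (backup) | $0$ | $4R^2G$ | $1/R^3$ | $1/R^2$ |
| $3,\dots,N$ (if any) | $0.45G$ | $G$ | $0.01$ | $0.1$ |

The *two-path instance* keeps only paths 1 and 2.

Here $a_1=1$ and $a_2=4G/R=4RT\le0.4G$. The full instance is regular and $T^3$-bounded. Both chains 1 and 2 start below their stationary hazard, so for all $t$,
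$$\Pr(s_1(t)=H)\le R/G,\qquad \Pr(s_2(t)=H)\le1/R.\tag{2}$$

An *outage* is a maximal run of slots in which path 1 is in state $H$. Outages are rare and last $R$ slots on average. During an outage, the backup is much the best path if it was just seen in state $L$. Trying it without recent information costs a user more than waiting for the outage to end. A planner can afford this test because it needs only a small flow.

**Lemma 1.** In both instances, $C^*_\epsilon\le15T$ for all $0\le\epsilon\le1/R$.

Appendix A contains the proof.

## IV. Lower Bounds for Every Informational Mechanism via PoA

### A. How the Uninformed Users Run Out

In this subsection, fix a 1-IIR mechanism on either instance of Definition 3. Flows may be hidden, except in Lemma 3(i). Let $O_t=\{s_1(t-1)=H\}$, and write $\mathbb E[X;A]=\mathbb E[X\mathbf 1_A]$.

**Lemma 2.** Let $t\ge1$ and $A\in\mathcal I_t$.

(i) $\mathbb E[\ell_{\pi(t)}(t);A]\le(R+2)T\Pr(A)+RG\Pr(A\cap O_t)$.

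(ii) If $\pi(t)\ne1$ on $A$, then $\Pr(A)\le\frac{R^2}{2}\Pr(A\cap O_t)$.

(iii) Almost surely, a user who found path 1 in state $L$ in slot $t-1$ takes it again, and a user who found path 2 in state $H$ leaves it.

Appendix B contains the proof. By (iii), the main path absorbs users for as long as it stays good. By (ii), the remaining users stay away only if they think an outage is reasonably likely. Outages are much rarer than that, so the platform must keep sending most of these users to the main path.

To quantify this, let $g(t)=1-f_1(t)$, and let $Y_t$ be the event that path 1 is in state $L$ in slots $0,\dots,t-1$.

**Lemma 3.** For every $t\ge1$:

(i) with visible flows, $\Pr\big(Y_t\cap\{g(t)\ge(5R/T)^t\}\big)\le0.1$;

(ii) even with hidden flows, $\mathbb E[g(t);Y_t]\le e^{-(t-1)/(2R)}/(2T)$.

Appendix C contains the proof. Once $g$ reaches zero, each user can tell from its own travel time that everyone is on the main path. The platform may still hold old good news about the backup, but after $R^2$ slots that news persuades nobody. The backup is then lost permanently.

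**Lemma 4.** Let $k\ge1$ be an integer and $v=kT$. If $\Pr(Y_{v+1}\cap\{g(v+1)=0\})\ge0.61$, then
$$\frac{C}{C^*_\epsilon}\ge\frac{R}{140\cdot3^k}\qquad\text{for all }0\le\epsilon\le1/R.$$

Appendix D contains the proof.

### B. PoA Analysis with a Deterministic Path

A granular flow that falls below $\epsilon$ is zero. Lemmas 3 and 4 therefore give the following bounds.

**Proposition 1.** Consider any $\epsilon$-granular 1-IIR mechanism on the main-and-backup instance.

(i) If $k$ is an integer with $1\le k\le R/10$ and $(5R/T)^{kT}\le\epsilon\le1/R$, then $C/C^*_\epsilon\ge R/(140\cdot3^k)$.

(ii) Even with hidden flows, if $e^{-T/(2R)}\le\epsilon\le1/R$, then $C/C^*_\epsilon\ge R/420$.

Appendix E contains the proof. Every number in the instance is polynomial in $T$, yet the loss persists down to exponentially small $\epsilon$.

### C. PoA Analysis without a Deterministic Path

Users on path 0 see no stochastic state, so this path stores uninformed users. Without it, $g$ vanishes in one step whenever the main path is good and the backup is bad. No user sees both states, but either observation rules out the backup.

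**Theorem 1.** On the two-path instance with $T=R^3$, every 1-IIR mechanism satisfies
$$\frac{C}{C^*_0}\ge\frac{1}{420}\,(1-\rho)^{-1/3},$$
even if flows are hidden and may be arbitrarily small. Hence the PoA on two stochastic paths is infinite.

Appendix E contains the proof.

## V. Design and Analysis of Matching Mechanisms

### A. The Convoy Mechanism

**Definition 4 (Convoy mechanism).** After the warm-up, the platform puts all users on a single path in every slot. Among such policies, it follows one that minimizes the expected discounted cost after every history.

A convoy observes only one path per slot. It can nevertheless reproduce any planner's observations with a delay of at most $N$ slots. This matches our lower bound up to a constant factor for fixed $N$.

**Theorem 2.** For every $N\ge2$ and $0<\epsilon\le1/10$, with visible or hidden flows,
$$\frac{1}{462\,\epsilon}\le\mathrm{PoA}_N(\epsilon,1)\le\frac{N+1}{\epsilon}.$$

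Appendix F contains the proof. The lower bound also holds for every slack $\delta\le1$. For the convoy we claim only 1-IIR, and not obedience.

### B. The Consistent Probabilistic Recommendation Mechanism

Our second mechanism uses hidden exploration [2]–[4] and, like UPR, treats users according to what they last saw. Its exploration flow is allowed to decay as Lemma 3 requires.

For a state vector $s$, let $w(s)$ be the Wardrop equilibrium of the one-shot game with travel times $\mathbb E[c_i(t)\mid s(t-1)=s]+f_i$. A path is *active in $s$* if it carries positive flow in $w(s)$.

**Definition 5 (Consistent probabilistic recommendation, CPR).** Fix $\eta\in(0,\frac12]$. In slot 0, split the users evenly over the paths. In slot $t\ge1$, treat each user independently in two steps.

*Step 1: Consistent scenario.* With probability $1-\eta$, set $\hat s=s(t-1)$. Otherwise, draw $\hat s$ uniformly from the state vectors that agree with $s(t-1)$ on this user's last path.

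*Step 2: Recommendation.* With probability $1-\eta$, draw the recommended path from $w(\hat s)$. Otherwise, draw it uniformly from the paths active in $\hat s$.

Put $m=n=N+1$. These will count roads and routes separately in Section VI. Given $B\ge2$ and $\delta\in(0,1]$, set
$$\eta=\frac{\delta}{4mB^{m+1}},\qquad\kappa=\frac{\eta^2}{2^mn},\qquad t_0=\Big\lceil T\ln\frac{m(B+1)}{\delta}\Big\rceil.\tag{3}$$

**Proposition 2.** The following hold on every regular $B$-bounded instance.

(i) CPR is well defined and $\delta$-obedient, and $C\le(\frac43+m\delta)C^*_0$.

(ii) For every $0<\epsilon\le\kappa^{t_0}/(nB)$, some $\epsilon$-granular $\delta$-IIR mechanism has $C\le(\frac43+2m\delta)C^*_\epsilon$.

Appendix G contains the proof. The mechanism in (ii) runs CPR through slot $t_0$ and then routes myopically. The constant $4/3$ is the static bound of Roughgarden and Tardos [11].

We can now say how small the exploration flow must be. Fix $N\ge2$, a target $K>4/3$ and a slack $\delta\in(0,1]$. For an integer $T$, call $\epsilon$ *sufficient* if every regular $T^3$-bounded instance with horizon $T$ has an $\epsilon$-granular $\delta$-IIR mechanism with $C\le KC^*_\epsilon$. Let $\epsilon^*(T)$ be the supremum of those $\epsilon_0\le1$ for which every $\epsilon\in(0,\epsilon_0]$ is sufficient. We quantify over all smaller flows because a large $\epsilon$ also weakens the benchmark.

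**Theorem 3.** For fixed $N\ge2$, $K>4/3$ and $\delta\in(0,1]$, as $T\to\infty$,
$$\epsilon^*(T)=\exp\big(-\Theta(T\log^2T)\big).$$

Appendix H contains the proof. In the worst case, learning must continue for order $T\log T$ slots, and the supply of explorers shrinks by a polynomial factor in each.

**Remark 1 (The role of memory).** If users were replaced in every slot, Step 1 could draw from all state vectors. Every path that is ever active would then keep flow at least $\kappa$. The estimates in Appendix G would give the same cost bound and $\delta$-optimal recommendations in each slot, with or without path 0. Our lower bounds are thus caused by users' own observations.

**Remark 2 (Identical paths).** On a regular instance with $N\ge2$ identical paths, CPR keeps flow at least $\kappa^2$ on each stochastic path $i$ forever. Indeed, every good path is active, and path 0 is active when all paths are bad. So each user is sent somewhere other than $i$ with probability at least $\kappa$, and from there to $i$ with probability at least $\kappa$. The decay in Lemma 3 does not occur in this case.

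## VI. Extension to Hybrid Networks

The experiments in [1] involve two origins and overlapping routes. Consider any network with $m$ roads, each deterministic or stochastic as in Section II. Origin-destination pair $j$ has demand $d_j$, where $\sum_jd_j=1$. There are $n$ routes in total, and a route's travel time is the sum over its roads. A user sees the states on its own route. Granularity refers to route flows, and $B$-boundedness also requires $d_j\ge1/B$.

A route is *active in $s$* if some Wardrop equilibrium for $s$ uses it, and *relevant* if it is active in some $s$. CPR now starts by splitting each pair evenly over its relevant routes. It forms scenarios only for roads on relevant routes, fixes one equilibrium $w(\hat s)$ per scenario, and carries out Step 2 within the user's own pair.

**Proposition 3.** Both parts of Proposition 2 hold on every $B$-bounded network in which each origin-destination pair has a relevant route consisting only of deterministic roads.

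Appendix G contains the proof. By Theorem 1, the condition on routes cannot simply be dropped.

## VII. Conclusions

We have shown that persuading returning users can consume the uninformed users on whom it depends. On heterogeneous parallel paths with fixed $N\ge2$, a minimum flow $\epsilon$ gives an optimal PoA of $\Theta(1/\epsilon)$ under unit slack. On $T^3$-bounded instances, the threshold for recovering a constant ratio is $\exp(-\Theta(T\log^2T))$. Without a deterministic path, even arbitrarily small flows fail.

These are worst-case results with unoptimized constants, and they make no prediction about the data in [1]. We leave open whether the granular upper bounds can be made fully obedient, and what changes when a single user can affect the flows.

## Appendix

### A. Proof of Lemma 1

Put everyone on path 1 in slot 0 and whenever path 1 was in state $L$ in the previous slot. For an outage occupying slots $u,\dots,u+D-1$, proceed as follows.

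- In slot $u+1$, put flow $1/R$ on path 2 and the rest on path 1.
- In slot $u+j+1$, for $1\le j\le D-1$, check whether path 2 was seen in state $L$ in all of slots $u+1,\dots,u+j$. If so, put $1/R$ on path 1 and the rest on path 2. Otherwise put everyone on path 1.

Path 1 is always observed, so the policy is implementable. It is $\epsilon$-granular for $\epsilon\le1/R$.

Condition on an outage starting in slot $u$, which does not affect the law of chain 2. The internal cost in slot $u$ is $G$. By (2), the expected internal cost in slot $u+1$ is at most $G+R^{-2}\cdot4R^2G=5G$.

We have $\Pr(D\ge j+1)=(1-1/R)^j$. Path 2 is in state $H$ somewhere in slots $u+1,\dots,u+j$ with probability at most $1/R+j/R^3$. The remaining expected internal cost is therefore at most
$$\sum_{j\ge1}\Big(1-\frac1R\Big)^j\Big[\frac GR+a_2+G\Big(\frac1R+\frac j{R^3}\Big)\Big]\le6G+\frac GR.$$
So an outage costs at most $13G$ in expectation, and no internal cost arises otherwise.

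Each slot $u\ge0$ starts an outage with probability at most $1/G$. Congestion costs at most 1 per slot. Hence $C^*_\epsilon\le13(T+1)+T\le15T$. ∎

### B. Proof of Lemma 2

Consider staying on path 1 from slot $t$ on, and condition on $\mathcal F_t$. An outage already in progress adds expected cost at most $RG$. Each slot from $t$ on starts a new outage with probability at most $1/G$, and that outage has expected cost $RG$. Including congestion,
$$\mathbb E\Big[\sum_{\tau\ge t}\rho^{\tau-t}\ell_1(\tau)\,\Big|\,\mathcal F_t\Big]\le(R+1)T+RG\,\mathbf 1_{O_t}.$$
Integrate (1) over $A$ with $i=1$ and $\delta=1$, and discard the user's nonnegative costs after slot $t$. This gives (i).

Given $\mathcal F_t$, every path other than 1 has expected cost at least $a_2=4RT$. If $\pi(t)\ne1$ on $A$, then (i) gives
$$(3R-2)T\Pr(A)\le R^3T\Pr(A\cap O_t).$$
Since $3R-2\ge2R$, this proves (ii).

On paths 1 and 2, the travel time reveals the state. Thus the event $\{\pi(t-1)=1,\ s_1(t-1)=L,\ \pi(t)\ne1\}$ belongs to $\mathcal I_t$. It is disjoint from $O_t$, so it is null by (ii).

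The event $\{\pi(t-1)=2,\ s_2(t-1)=H,\ \pi(t)=2\}$ also belongs to $\mathcal I_t$. On it, the expected cost is at least $b_2\ge2R^2G>(R+2)T+RG$. It is null by (i). ∎

By Fubini's theorem, an event of probability zero almost surely contains a null set of tickets. We use this below to apply (iii) to flows.

### C. Proof of Lemma 3

(i) For $\tau\ge1$, define
$$r_\tau=\frac{g(\tau)}{g(\tau-1)},\qquad W_\tau=\frac{\mathbf 1\{\pi(\tau-1)\ne1,\ \pi(\tau)\ne1\}}{g(\tau-1)},$$
with both equal to zero if $g(\tau-1)=0$. Flows are visible, so $W_\tau$ is $\mathcal I_\tau$-measurable. Apply Lemma 2(ii) to the events $\{W_\tau>y\}$ and integrate over $y>0$. This gives
$$\mathbb E[W_\tau]\le\tfrac{R^2}2\,\mathbb E[W_\tau;O_\tau].$$

The integral of $W_\tau$ over tickets is always at most 1. Outside $O_\tau$, it equals $r_\tau$ almost surely, because nobody leaves path 1. By (2),
$$\mathbb E[r_\tau;O_\tau^c]\le\frac{R^2}2\Pr(O_\tau)\le\frac{R}{2T}.$$
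Let $\bar r$ be the average of $r_1,\dots,r_t$. Since $Y_t\subseteq O_\tau^c$ for $\tau\le t$, Markov's inequality gives $\Pr(Y_t\cap\{\bar r\ge5R/T\})\le0.1$.

On $Y_t$, once $g$ is zero it stays zero through slot $t$. So if $g(t)>0$, the ratios telescope, and the inequality of arithmetic and geometric means gives
$$g(t)\le\prod_{\tau=1}^tr_\tau\le\bar r^{\,t}.$$
This proves (i).

(ii) Let $A_t=\{\pi(\tau)\ne1\text{ for }0\le\tau\le t\}$ and $h_t=\Pr(A_t\cap O_t)$. Even with hidden flows $A_t\in\mathcal I_t$, so $\Pr(A_t)\le R^2h_t/2$. By the Markov property,
$$h_{t+1}\le\Pr(A_t\cap O_{t+1})\le\Big(1-\frac1R\Big)h_t+\frac{\Pr(A_t)}G\le\Big(1-\frac1{2R}\Big)h_t.$$
Since $h_1\le1/G$, we obtain $\Pr(A_t)\le e^{-(t-1)/(2R)}/(2T)$.

On $Y_t$, Lemma 2(iii) shows that a user with $\pi(t)\ne1$ has never taken path 1. Hence $\mathbb E[g(t);Y_t]\le\Pr(A_t)$. ∎

### D. Proof of Lemma 4

Let $Z$ be the event that $f_1(\tau)=1$ for all $v<\tau\le v+R^2$.

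*Step 1: On $Z$, almost surely $f_2(t)=0$ for all $t>v$.* This holds by definition for $t\le v+R^2$. Take $t>v+R^2$, assume the claim for earlier slots, and let $A=Z\cap\{\pi(t)=2\}$.

Up to a null set, $Z$ is the event that the user took path 1 and had travel time $1$ or $G+1$ in each of those $R^2$ slots. So $A\in\mathcal I_t$ up to a null set, even with hidden flows.

By the induction hypothesis, $A$ also agrees up to a null set with
$$A'=A\cap\{f_2(\tau)=0\text{ for }v<\tau<t\}.$$
Whether $A'$ occurs is determined by $\xi$, $\omega$, the other chains, and $s_2(0),\dots,s_2(v)$. To see this, run the mechanism from slot $v+1$, and reject as soon as it puts positive flow on path 2 before slot $t$. No later state of path 2 is ever read.

Whatever $s_2(v)$ is, the conditional probability of $s_2(t)=H$ is at least
$$\frac{1-(1-R^{-2}-R^{-3})^{t-v}}{R+1}\ge\frac{1-e^{-1}}{R+1}\ge\frac1{2R}.$$
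Therefore $\mathbb E[\ell_2(t);A]\ge2RG\Pr(A)$. Since $RG>(R+2)T$, Lemma 2(i) forces $\Pr(A)=0$. This completes the induction.

*Step 2: The cost of losing the backup.* Let $E$ be the event that $Y_{v+1}$ holds, $g(v+1)=0$, and path 1 stays in state $L$ through slot $v+R^2$. Then
$$\Pr(E)\ge0.61(1-R^2/G)\ge0.6,$$
and $E\subseteq Z$ almost surely by Lemma 2(iii).

For $t\ge v+T+1$, we have $t-1-v-R^2\ge0.9T\ge90R$. The Markov property at slot $v+R^2$ gives
$$\Pr(O_t\mid E)\ge\frac R{R+G}\,(1-e^{-90})\ge0.99\,\frac RG.$$
On $E\cap O_t\in\mathcal F_t$, path 2 is unused, and every other path has conditional expected cost at least $0.45G$. Hence
$$C\ge0.6\cdot0.99\cdot0.45\,R\cdot\rho^{(k+1)T}\,T.$$
Since $T\ge1000$, we have $\rho^{2T}\ge0.135$ and $\rho^T\ge1/3$. It follows that $C\ge3^{1-k}RT/28$. Dividing by the bound of Lemma 1 proves the claim. ∎

### E. Proofs of Proposition 1 and Theorem 1

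For $v=kT$ with $1\le k\le R/10$, we have $\Pr(Y_{v+1})\ge1-(v+1)/G\ge0.98$. It suffices to verify the hypothesis of Lemma 4 in each case.

*Proposition 1(i).* If $g(v+1)>0$, granularity gives $g(v+1)\ge\epsilon\ge(5R/T)^{v+1}$. By Lemma 3(i),
$$\Pr(Y_{v+1}\cap\{g(v+1)=0\})\ge0.98-0.1.$$

*Proposition 1(ii).* Take $k=1$. Granularity and Lemma 3(ii) give
$$\Pr(Y_{T+1}\cap\{g(T+1)>0\})\le\frac{e^{-T/(2R)}}{2T\epsilon}\le\frac1{2T}.$$
The required probability is therefore at least $0.97$.

*Theorem 1.* Take $k=1$. With probability $1-(1-R^{-3})^{T+1}\ge0.63$, path 2 is in state $H$ in some slot $u\le T$. This event is independent of $Y_{T+1}$.

If both events occur, Lemma 2(iii) sends the users of both paths to path 1 in slot $u+1$, and keeps them there through slot $T+1$. The required probability is at least $0.98\cdot0.63>0.61$. Lemma 4 gives the ratio $R/420$, where $R=(1-\rho)^{-1/3}$. ∎

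### F. Proof of Theorem 2

*Lower bound.* Let $R=\lfloor1/\epsilon\rfloor\ge10$ and $T=R^3$. Then $e^{-T/(2R)}\le\frac1{R+1}<\epsilon\le\frac1R$. Proposition 1(ii) gives a ratio of at least $R/420\ge1/(462\epsilon)$.

*Upper bound.* Fix any $\epsilon$-granular mechanism $\mathcal M$, and let $n=N+1$. We construct a policy that copies $\mathcal M$ in slot 0, uses one path per slot afterwards, and costs at most $n/\epsilon$ times as much.

We may assume that taking a path reveals its entire state history up to that slot. The platform can simulate this by sampling the missing states from their conditional law, given the new observation and what was revealed before. Under both true and simulated revelation, the chains continue independently from their last observed states, or from their priors if never observed. By induction on the slot, the revealed data and the costs paid have the same joint law in both versions.

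Call $(i,u)$ a *request* if $u\ge1$ and $\mathcal M$ has $f_i(u)>0$. Order the requests by time, and then by path. A request $(i,u)$ is *served* once our policy has taken path $i$ in a slot numbered $u$ or later. In slot $t$, our policy takes the path of the first unserved request $(i,u)$. We say that this request *triggers* slot $t$.

The policy is implementable. All requests before time $u$ are served, so the platform can reconstruct the flows of $\mathcal M$ through slot $u$. Also $u\le t$, because no request of time $t$ is served before slot $t$. We use three further facts.

1. Each request triggers at most one slot, since it is then served.
2. We have $t-u+1\le n$. Each of slots $u,\dots,t$ is triggered by a request of time at most $u$. Taking a path in one of these slots serves all such requests on that path. The paths taken are therefore distinct.
3. The event that $(i,u)$ triggers slot $t$ lies in $\mathcal F_u$. Until all requests of time at most $u$ are served, the schedule depends only on those requests, and they are $\mathcal F_u$-measurable.

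For a stochastic path, $\Pr(s_i(u)=H\mid\mathcal F_u)\ge q^i_{LH}$. Thus, for $0\le t-u\le n-1$,
$$\Pr(s_i(t)=H\mid\mathcal F_u)\le\Pr(s_i(u)=H\mid\mathcal F_u)+(t-u)q^i_{LH}\le n\Pr(s_i(u)=H\mid\mathcal F_u).$$
Hence $\mathbb E[c_i(t)\mid\mathcal F_u]\le n\,\mathbb E[c_i(u)\mid\mathcal F_u]$, which also holds for path 0.

By the three facts and $\rho^{t-1}\le\rho^{u-1}$, our discounted internal cost is at most
$$n\,\mathbb E\Big[\sum_{\text{requests }(i,u)}\rho^{u-1}c_i(u)\Big].$$
Each request carries flow at least $\epsilon$, so this is at most $n/\epsilon$ times the internal cost of $\mathcal M$. Our congestion cost is 1 per slot, whereas that of $\mathcal M$ is at least $1/n$. This proves the cost bound.

After slot 0, choosing one path per slot is a discounted decision problem on beliefs, with bounded costs and finitely many actions. Such a problem has a policy that is optimal after every history [14]. This is the convoy mechanism, and it costs no more than the policy just constructed.

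After every history, its expected continuation internal cost is at most that of any fixed path. Its congestion cost is 1 per slot. A user's information is determined by its ticket, the seed and the platform's observations, so (1) holds with $\delta=1$. Taking the infimum over $\mathcal M$ completes the proof. ∎

### G. Proofs of Propositions 2 and 3

In a regular parallel instance, path $i\ge1$ is active when it alone is good, and path 0 is active when all paths are bad. Proposition 2 is therefore a special case of Proposition 3, which we now prove.

*Step 1: CPR is well defined.* Wardrop equilibria are exactly the minimizers of the potential $\sum_e(\bar c_ef_e+f_e^2/2)$, where $\bar c_e$ is the expected internal cost [13]. In particular, their road flows are unique. Let $\lambda_j(s)$ be the equilibrium travel time of pair $j$.

Every equilibrium uses only relevant routes. On flows supported by these routes, the potential depends only on the states of their roads. So the equilibria, the active routes and $\lambda_j$ depend only on those states.

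Suppose all relevant routes were used in slot $t-1$. The platform then knows the states it needs. A user on a deterministic route can receive any scenario, so it is sent to each relevant route of its pair with probability at least $\eta2^{-m}\cdot\eta/n=\kappa$. This includes the deterministic route itself. By induction, every relevant route carries flow at least
$$\kappa^t/(nB)\tag{4}$$
in slot $t$. All other routes carry zero flow.

*Step 2: Incentives.* Write $s=s(t-1)$. With probability at least $1-2\eta$, a user's route is drawn from $w(s)$. So every road flow is within $2\eta$ of its equilibrium value. Given $\mathcal F_t$, it follows that:

- every route of pair $j$ has expected travel time at least $\lambda_j(s)-2\eta m$;
- every route active in $s$ has expected travel time at most $\lambda_j(s)+2\eta m$.

Let $\mathcal J_t$ contain the user's pair, its scenarios and routes through slot $t$, all states through slot $t-2$, and the states on its own route in slot $t-1$. Flows through slot $t-1$ are functions of the states through slot $t-2$. Thus $\mathcal I_t\subseteq\mathcal J_t\subseteq\mathcal F_t$, and $\mathcal J_t$ increases with $t$.

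Condition on everything in $\mathcal J_t$ except the new scenario and route. Each vector $z$ consistent with the user's observation has probability at least $B^{-m}$. Hence
$$\Pr(s=z,\ \hat s=z)\ge(1-\eta)B^{-m},\qquad\Pr(s\ne z,\ \hat s=z)\le\eta.$$
The route is drawn from $\hat s$ alone, so $\Pr(\hat s\ne s\mid\mathcal J_t)\le2\eta B^m$. No travel time exceeds $m(B+1)$, and therefore
$$\mathbb E[\ell_{\pi(t)}(t)-\lambda_j(s)\mid\mathcal J_t]\le2\eta m+2\eta mB^m(B+1)\le\delta-2\eta m.\tag{5}$$
The last inequality follows from (3) and $B\ge2$.

A deviating user chooses its route before the slot's states are drawn and does not change the flows. Its expected travel time in slot $\tau$ is at least $\lambda_j(s(\tau-1))-2\eta m$, even if it knows all earlier states. By (5), it gains at most $\delta$ in each slot $\tau\ge t$, conditional on $\mathcal I_t$. Summing over $\tau$ proves $\delta$-obedience.

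*Step 3: Cost.* We recall the argument of [12] for the bound of [11]. For an equilibrium $w$ and any feasible flow $f$,
$$\sum_ew_e(\bar c_e+w_e)\le\sum_ef_e(\bar c_e+w_e)\le\sum_ef_e(\bar c_e+f_e)+\frac14\sum_ew_e^2.$$
Thus $\sum_jd_j\lambda_j(s)$ is at most $4/3$ times the conditional expected slot cost of any mechanism. By (5), $C\le\frac43C^*_0+\delta T$.

Since $\sum_ef_e\ge1$, congestion costs at least $1/m$ per slot. Hence $T\le mC^*_0$, and part (i) follows.

*Step 4: Granularity.* Run CPR through slot $t_0$. By (4), these slots are $\epsilon$-granular.

In each later slot, compute a Wardrop equilibrium for the platform's posterior expected costs. Move the users of each route with flow below $\epsilon$ to the most used route of their pair, whose flow is at least $1/(nB)\ge\epsilon$. The result is $\epsilon$-granular, and each road flow changes by at most $n\epsilon$.

Given the ticket and the platform's observations, each recommended route is then within $2mn\epsilon\le\delta$ of the cheapest. In both phases, a fixed route therefore gains at most $\delta$ per slot conditional on $\mathcal I_t$. This proves $\delta$-IIR.

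The slots after $t_0$ cost at most $\rho^{t_0}Tm(B+1)\le\delta T$ in total. So $C\le(\frac43+2m\delta)C^*_0$, and $C^*_0\le C^*_\epsilon$ gives part (ii). ∎

### H. Proof of Theorem 3

Apply Proposition 2(ii) with $B=T^3$ and slack $\min\{\delta,(K-\frac43)/(2m)\}$. By (3), $\ln(1/\kappa)=O(\log T)$ and $t_0=O(T\log T)$. Hence
$$\epsilon^*(T)\ge\kappa^{t_0}/(nB)=\exp\big(-O(T\log^2T)\big).$$

For the converse, let $R=\lfloor T^{1/3}\rfloor$ and $k=\lfloor\frac12\log_3R\rfloor$. For large $T$, we have $R\ge10$, $1\le k\le R/10$, and
$$\frac{R}{140\cdot3^k}\ge\frac{\sqrt R}{140}>K.$$
The main-and-backup instance is regular and $T^3$-bounded, and every $\delta$-IIR mechanism is 1-IIR. By Proposition 1(i), no $\epsilon$ between $(5R/T)^{kT}$ and $1/R$ is sufficient. Therefore
$$\epsilon^*(T)\le(5R/T)^{kT}=\exp\big(-\Omega(T\log^2T)\big).\qquad∎$$
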